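# A Continuation Algorithm That Finds a Real Zero of a Square Random Polynomial System of Equal Degrees in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized continuation algorithm is given for $n$ independent real Gaussian (Kostlan) homogeneous polynomials in $n+1$ variables, of a common degree $d$ with $2\le d\le (n+1)^2$. With probability tending to one as $n\to\infty$, it finds an approximate real zero using $n^{o(1)}$ evaluations of the system and its Jacobian, and $N^{1+o(1)}$ operations on real numbers, where $N$ is the number of coefficients. This answers the real form of Smale's 17th problem, in the high-probability sense, for equal degrees in this range.

## 1. INTRODUCTION

Let $f=(f_1,\dots,f_n)$ be real homogeneous polynomials in $n+1$ variables. We consider the problem of finding $\zeta\in\mathbb R^{n+1}$ with

$$f(\zeta)=0,\qquad \zeta\ne0. \tag{1}$$

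The real form of Smale's 17th problem [11] asks whether a random system of this kind can be solved approximately in polynomial time.

The classical approach to square systems is continuation [1]. Ding [5] studied it for one real quadratic system, the homotopy equations of a monotone linear complementarity problem, and showed that a prediction built from the previous iterate improves the complexity bound. There, monotonicity keeps the solution curve from turning back. Over the complex numbers a generic curve also avoids singular systems. This led to the solution of the complex form of Smale's problem [2, 4, 6], and to Lairez's average bound $O(n^6d^4N)$ [7]. A general real system has neither protection, since its zeros collide and disappear as it is deformed.

The closest earlier result is due to Montanari and Subag [8]; see also the survey [14]. For degrees up to $(n+1)^2$ they solve $n-O(\sqrt{n\log n})$ random real equations in $n+1$ variables in polynomial time, with high probability. They solve the square case when the largest degree exceeds $(n+1)^2$.

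In this paper we solve the square case for equal degrees up to $(n+1)^2$, in almost linear time. Instead of following a curve, the algorithm passes through a shrinking family of sets of small residual. Each step is orthogonal to all earlier ones, so it meets new random coefficients. But each step also uses up one unknown, and a square system has none to spare. The main point is to recover these unknowns. We extrapolate the residual with the Jacobian of the *previous* iterate. This delay leaves unobserved randomness in the derivatives along the used directions, and they can later be brought back as almost linear variables.

Orthogonal steps come from Subag [13] and are used in [8]. Conditioning on adaptive Gaussian observations follows Bolthausen [3]. Lemma 3.3 uses the method of characteristics for resolvents, as in von Soosten and Warzel [12].

Section 2 describes the algorithm, Section 3 proves the complexity bound, and Section 4 states what remains open.

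## 2. THE ALGORITHM

We make the following assumptions on (1):

(i) All $f_i$ have degree $d$, where $2\le d\le(n+1)^2$, and $n$ is large.

(ii) The $f_i$ are independent centered Gaussian polynomials with $\mathbb E f_i(x)f_i(x')=\langle x,x'\rangle^d$.

The input size is $N=n\binom{n+d}{d}\ge n^3/2$. We count operations on real numbers, including square roots, Gaussian samples, and the elementary functions in the parameters below. One evaluation of $f$ and $Df$ costs $O(N)$ operations [4]. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. A point $p_0$ of an affine chart is an *approximate zero* if its Newton iterates in that chart satisfy $\|p_j-\zeta\|\le2^{1-2^j}\|p_0-\zeta\|$ for a zero $\zeta$.

Put
$$L=\log n,\quad M=\lceil \exp((\log L)^{10})\rceil,\quad \epsilon=10^{-5},\quad \xi(t)=\frac{d-1}{d}\Bigl(1+\frac t{d-1}\Bigr)^d .$$
Let $\alpha_0$ be a small absolute constant and $K$ a large one, chosen in this order. Define
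$$\theta_1=\tfrac1{100},\qquad \theta_{l+1}=(1-\alpha_l)\theta_l,\qquad \alpha_l=\alpha_0\bigl[(\log\theta_l)^{-2}+(\log n\theta_l)^{-2}\bigr].$$
Let $l_1<l_2<l_3<l_4$ be the first indices at which $n\theta_l$ is at most $M^3$, $L^{14K}$, $L^7$ and $(\log L)^7$, respectively.

The step lengths $s_l$ are defined together with $t_0=0$, $t_l=t_{l-1}+s_l^2$ and $V_l=\xi'(t_{l-1})$. For $l\le l_4$, let
$$s_l^2=\theta_l\Bigl(1+\frac{t_{l-1}}{d-1}\Bigr),\qquad \lambda_l^2=\frac{nV_l\theta_l^2}{\epsilon(\theta_l+\epsilon)}.$$
For $l\ge l_4$, let $s_{l+1}=s_ls_{l-1}/(2s_{l_4})$ and $\lambda_l=\lambda_{l_4}$. Let $k$ be the first index with $s_{k+1}\le L^{-K}s_k$. The tolerances are $\rho_l=3\lambda_ls_{l+1}$ for $l<l_4$ and $\rho_l=s_{l+1}^2$ for $l\ge l_4$.

**Step 0:** Let $Z=\{0\}\subset\mathbb R^{n+1}$.

**Step 1:** Begin a *trial*. Let $m=\dim Z$ and $\nu=n-m$. Choose a uniformly random orthonormal basis $b_0,\dots,b_\nu$ of $Z^\perp$. For $x\in\mathbb R^\nu$ and $z\in Z$ put
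$$\mathcal F(x,z)=\sqrt{\tfrac{d-1}{d}}\;f\Bigl(b_0+\frac{[b_1\cdots b_\nu]x+z}{\sqrt{d-1}}\Bigr),\qquad G(x)=\mathcal F(x,0).$$
Let $w_1$ be the first coordinate vector of $\mathbb R^\nu$, $x_0=0$, and $x_1=s_1w_1$.

**Step 2:** For $l=1,\dots,k$, put
$$W_l=\operatorname{span}(w_1,\dots,w_l),\qquad v_l=G(x_l),\qquad A_l=DG(x_{l-1})|_{W_l^\perp}.$$
Let $\Pi_l$ be the orthogonal projection of $\mathbb R^n$ whose kernel is

- $\{0\}$, if $l<l_1$;
- the range of $\partial_z\mathcal F(x_{l_1},0)$, if $l_1\le l<l_3$;
- the sum of that range and $DG(x_{l_3})W_{l_2}$, if $l\ge l_3$.

Find a unit vector $w_{l+1}\perp W_l$ that minimizes, to within $n^{-2}$, the norm of
$$y_l=\Pi_l(v_l+s_{l+1}A_lw_{l+1}).$$
Let $x_{l+1}=x_l+s_{l+1}w_{l+1}$.

**Step 3:** If $\|y_l\|\le\rho_l$ for all $l\le k$, call the trial *complete* and go to Step 4. Otherwise enlarge $Z$ by the span of the points at which $f$ was evaluated, and go to Step 1. Give up after $M$ trials.

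**Step 4:** Apply $\lceil L\rceil$ Newton steps to $\mathcal F$, starting from $(x_k,0)$, and return the result.

REMARK 1. Step 2 minimizes a quadratic function on a sphere. For polynomially bounded data this takes $n^3L^{O(1)}$ operations [16]. We give the solver only the coefficients of the quadratic function. The iterates are then unchanged if the equations are rotated.

REMARK 2. The part of the residual discarded by $\Pi_l$ can be canceled, to first order, by a small move in $Z$ and $W_{l_2}$. That move is postponed until Step 4.

## 3. CONVERGENCE ANALYSIS

We first bound the probability that a trial is complete. We then show that Newton's method converges from the end of a complete trial.

The constants $C,c>0$ do not depend on $n,d,m$, and $\asymp$ means equality up to such constants. The symbol $\Lambda$ denotes a bound $CL^{C'}$ that may change from line to line; **its exponent never depends on $K$**. An event is *negligible* if its probability is at most $Ce^{-cL^2}$.

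We use three standard facts [15], in which $\Gamma$ and $g$ have independent standard Gaussian entries.

- Outside a negligible event, the norm of a centered Gaussian vector is at most $L$ times its root mean square.
- Outside a negligible event, $\|P\Gamma Q\|\le CL(\|P\|_F\|Q\|+\|P\|\|Q\|_F)$ for fixed $P,Q$.
- For fixed $R\succeq0$, we have $|g^TRg-\operatorname{tr}R|\le C(Y\sqrt{\|R\|\operatorname{tr}R}+Y^2\|R\|)$ with probability at least $1-2e^{-Y^2}$.

Halving $\theta_l$ takes $\asymp1/\alpha_l$ steps and changes $\alpha_l$ by a factor less than 2. After $l_4$, the numbers $\log(s_l/2s_{l_4})$ obey the Fibonacci recurrence. Also $1+\theta_l\le V_{l+1}/V_l\le e^{\theta_l}$ for $l\le l_4$. It follows that

$$\begin{gathered}
k\asymp L^3,\quad k-l_2=O((\log L)^3),\quad k-l_4=O(\log\log L),\quad m\le M(k+1),\\
t_k,V_k=O(1),\qquad s_l^2\asymp\theta_l,\quad \lambda_l\asymp\sqrt n\,\theta_l\ \ (l\le l_4),\qquad s_j\ge cs_i\ \ (j\le i),\\
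L^{-3K}\le\sqrt n\,s_k\le L^{1-K},\qquad s_{k+1}\ge L^{-5K}s_{l_4}.
\end{gathered}\tag{2}$$

Until Theorem 3.1 we study a *model trial*. In it, $G=(F,F')$ has $\nu+m$ independent Gaussian components with covariance $\xi(\langle x,x'\rangle)$, and the range of $\partial_z\mathcal F(x_{l_1},0)$ is replaced by the span of the last $m$ coordinate vectors. Thus $F$ is square. Put
$$H=DF(x_{l_3})|_{W_{l_2}},\qquad J=DF(x_k),$$
and let $P_l$ be the projection onto $W_l^\perp$.

LEMMA 3.1. *There are independent standard Gaussian matrices $\Gamma_l$ and vectors $g_l$, with $(\Gamma_l,g_l)$ independent of all data used to choose $w_1,\dots,w_l$, such that $v_1=\eta_1g_1$ and*
$$A_l=\sum_{i\le l}\kappa_i\Gamma_i\Big|_{W_l^\perp},\qquad v_l=v_{l-1}+s_lA_{l-1}w_l+\eta_lg_l\quad(l\ge2).$$
*Here $\kappa_1=1$, $\eta_1^2=\xi(t_1)$, and for $l\ge2$*
$$\kappa_l^2=V_l-V_{l-1}\asymp s_{l-1}^2,\qquad \eta_l^2=\xi(t_l)-\xi(t_{l-1})-s_l^2V_{l-1}\asymp s_l^2s_{l-1}^2 .$$

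*Proof.* Conditioning on adaptively chosen linear observations of a Gaussian vector is the same as conditioning on those observations regarded as fixed. For $e\perp W_l$ consider
$$(DG(x_{l-1})-DG(x_{l-2}))e,\qquad G(x_l)-G(x_{l-1})-s_lDG(x_{l-2})w_l .$$
Since $\langle x_i,x_j\rangle=t_{\min(i,j)}$, differentiating the covariance shows that they are uncorrelated with each other, with $G|_{W_{l-1}}$, and with $A_1,\dots,A_{l-1}$. Their entries have variances $\kappa_l^2\|e\|^2$ and $\eta_l^2$. This defines $g_l$, and $\Gamma_l$ on $W_l^\perp$. Extend $\Gamma_l$ to $W_l$ by auxiliary independent Gaussian entries. The case $l=1$ is direct. ∎

The *record* at time $l$ consists of $\Gamma_i,g_i$ for $i\le l$, together with $H$ if $l\ge l_3$. It determines $w_{l+1}$. Given the record, the components of $F$ are independent Gaussian polynomials with a common covariance. Let $B_l$ be the square matrix formed by the first $\nu$ rows of $\sum_{i\le l}\kappa_i\Gamma_i$. Its entries are independent with variance $V_l$.

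The next lemma is the reason for using the previous Jacobian.

LEMMA 3.2. (i) *Given the record at time $l_3$ without $H$, each row of $H$ has covariance at least $\Lambda^{-1}\sum_{j\le l_2}s_j^2w_jw_j^T$.*

(ii) *Given the record at time $k$ and $J|_{W_{l_2}}$, each row of $J$ has covariance at least $\Lambda^{-1}\bigl(\sum_{l_2<j\le k}s_j^2w_jw_j^T+s_k^2P_k\bigr)$.*

*Proof.* Give polynomials the Hilbert norm in which a component of $F$ is a standard Gaussian vector. The conditional variance of a functional $\varphi$ is the supremum of $\varphi(p)^2/\|p\|^2$ over the polynomials $p$ annihilated by all observations.

Put $Y_0=1$, $Y_j=\langle w_j,x\rangle/s_j$, and
$$p_i=-s_i\sum_{j\le i}Y_j(Y_{j-1}-Y_j).$$
We have $Y_j(x_l)=1$ for $j\le l$ and $Y_j(x_l)=0$ otherwise. Hence $p_i(x_l)=0$ and $\nabla p_i(x_{l-1})\in W_l$ for every $l$. By telescoping, $\nabla p_i(x_l)=w_i$ for $l\ge i$, while $\nabla p_i(x_l)\in\operatorname{span}(w_l,w_{l+1})$ for $1\le l<i$. The first three Taylor coefficients of $\xi$ lie in $[\frac12,1]$, so $\|p_i\|\le Ck/s_i$.

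Linear combinations of the $p_i$ with $i\le l_2$ give (i). For (ii), use the $p_i$ with $i>l_2$ together with $Y_k\langle e,x\rangle$ for $e\perp W_k$. The latter polynomial is annihilated by all observations, has gradient $e$ at $x_k$, and has norm at most $C\|e\|/s_k$. ∎

For a matrix $X$ write
$$S_X(\lambda)=\lambda(XX^T+\lambda^2)^{-1},\qquad m_X(\lambda)=\operatorname{tr}S_X(\lambda).$$

LEMMA 3.3. *Let $X_t$, $0\le t\le T$, be a $p\times q$ matrix Brownian motion started at a fixed $X_0$. Let $\lambda,\mu>0$ and $\ell_t=\lambda+\mu(T-t)$, and suppose $m_{X_0}(\ell_0)=\mu$. Put $r=\mu\lambda$ and $h=1+\log(\ell_0/\lambda)$, and let $|p-q|+2\le Y\le cr/h^2$. Each of the following fails with probability at most $Che^{-cY^2}$:*

(i) *$|m_{X_t}(\ell_t)-\mu|\le CYh/\ell_t$ for all $t$.*

(ii) *For given $t<t'$ and a vector $y\neq0$ known at time $t$,*
$$\bigl|\log y^TS_{X_{t'}}(\ell_{t'})y-\log y^TS_{X_t}(\ell_t)y\bigr|\le CY/\sqrt r .$$

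*Proof.* Write $R=(X_tX_t^T+\ell^2)^{-1}$, $S=\ell R$ and $m_t=\operatorname{tr}S$. Itô's formula gives
$$dS=(m_t-\mu)(R-2\ell^2R^2)\,dt+\ell\bigl[(p-q+2)R^2-2\ell^2R^3\bigr]dt-\ell R(dX\,X^T+X\,dX^T)R .$$
Here $\pm(R-2\ell^2R^2)\preceq S/\ell$, and the second drift lies between $\pm YS/\ell^2$.

Stop when $|m_t-\mu|$ reaches $\mu/h$. The martingale part of $m_t$ has quadratic variation at most $\int_0^t4m_s\ell_s^{-3}ds\le4/\ell_t^2$. Apply the exponential martingale inequality on each dyadic range of $\ell_t$. Outside the stated probability, the martingale and the second drift together contribute at most $CY/\ell_t$ for all $t$. Thus
$$|m_t-\mu|\le \frac{CY}{\ell_t}+\Bigl(1+\frac1h\Bigr)\int_0^t\frac{\mu}{\ell_s}|m_s-\mu|\,ds .$$
Since $(\ell_0/\lambda)^{1/h}\le e$, Gronwall's inequality gives the bound in (i). That bound is less than $\mu/h$, so the process is never stopped.

By (i), the drift of $\log y^TSy$ integrates to at most $CYh/r\le CY/\sqrt r$ in absolute value. Its quadratic variation is at most $\int4\ell_t^{-2}dt\le4/r$. This proves (ii). ∎

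Let $\mu(V,\lambda)$ be the positive root of $\mu(\lambda+V\mu)=\nu$. It decreases in $\lambda$. The matrices $B_l$ are values of a Brownian motion started at $0$, and the lemma applies to them and to their transposes with $\mu=\mu(V_l,\lambda)$. Our parameters satisfy
$$\tau_l:=\frac{\mu(V_l,\lambda_l)}{\lambda_l}=(1+o(1))\frac{\epsilon}{\theta_lV_l}\qquad(l\le l_4).\tag{3}$$

The equation $\mu=\mu(V,\lambda+T\mu)$ has the solution $\bar\mu=\mu(V+T,\lambda)$. Suppose that $m_{X_0}=(1+o(1))\mu(V,\cdot)$ at all arguments within a factor 2 of $\lambda+T\bar\mu$. By the intermediate value theorem,
$$m_{X_0}(\lambda+T\mu)=\mu\quad\text{for some }\mu=(1+o(1))\bar\mu .\tag{4}$$

Put $\hat A_l=\Pi_{l-1}A_l$ and $\hat A_l^-=\Pi_{l-1}A_{l-1}|_{W_l^\perp}$, regarded as maps into the range of $\Pi_{l-1}$, with $\Pi_0=I$. Let $c_0=\epsilon^2/10$.

LEMMA 3.4. *With probability $1-o(1)$, uniformly for $l\le k$ and $c_0\lambda_l\le\lambda\le L\lambda_l$,*
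$$m_{\hat A_l}(\lambda)=(1+o(1))\mu(V_l,\lambda),\qquad m_{\hat A^-_l}(\lambda)=(1+o(1))\mu(V_{l-1},\lambda)\quad(l\ge2),$$
*and some unit vector $e\perp W_l$ has $\|\hat A_le\|\le\epsilon\lambda_l/2$. The event can be chosen to depend only on the record at time $l_3$ and on the $\Gamma_i$.*

*Proof.* By interlacing, adding or deleting a row or column changes $\lambda m_X(\lambda)$ by at most 1. Since $m_X/\lambda$ decreases and $\lambda m_X$ increases, it suffices to consider a grid of ratio $1+1/\log L$. Take $Y=(n\theta_{\min(l,l_4)})^{0.45}$. By (2), $Y$ exceeds any fixed multiple of the difference between the two dimensions of $\hat A_l$.

For $l\le l_3$, apply Lemma 3.3(i) to $B_l$ and $B_{l-1}$, with $h=O(L)$, and add or delete $O(Y)$ rows and columns. This works for all $\lambda\in[c_0\lambda_l,n]$, and also for $X_0=\Pi_{l_3}A_{l_3}$.

For $l>l_3$, condition on the record at time $l_3$ and start the Brownian motion at this $X_0$. Take $T=V_j-V_{l_3}$ with $j\in\{l-1,l\}$. If $j>l_3$, then $T\bar\mu\ge\epsilon\lambda_{l_3}/2$, so (4) applies, and $h=O(\log L)$. Apply Lemma 3.3(i) and delete $l-l_3$ columns. All the failure probabilities sum to $o(1)$.

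Finally, if no such $e$ existed, then
$$m_{\hat A_l}(c_0\lambda_l)\le \frac{Y}{c_0\lambda_l}+c_0(1+4\epsilon^{-2})\,m_{\hat A_l}(\lambda_l)\le\tfrac12m_{\hat A_l}(\lambda_l).$$
This contradicts the monotonicity of $\mu(V_l,\cdot)$. ∎

PROPOSITION 3.1. *The model trial is complete with probability at least $M^{-1/2}$.*

*Proof.* Put $y_0=0$. By Lemma 3.1,
$$v:=\Pi_{l-1}v_l=y_{l-1}+\eta_l\Pi_{l-1}g_l .$$
Write $A=\hat A_l$ and $s=s_{l+1}$. The kernels of the $\Pi_l$ increase, so it suffices to find $a$ with $\|a\|=s$ and $\|v+Aa\|\le\rho_l-n^{-2}$.

*The steps $l<l_4$.* Suppose the previous tolerances were met. Write $\lambda=\lambda_l$ and
$$\Psi(a)=\|a\|^2+\lambda^{-2}\|v+Aa\|^2,\qquad \min\Psi=v^T(AA^T+\lambda^2)^{-1}v .$$
For $l\ge2$, (3) and $\eta_l^2\le s_l^2(V_{l+1}-V_{l-1})$ give
$$0.98\epsilon\le\kappa_l^2\tau_l\le1.02\epsilon,\qquad \eta_l^2\tau_l\le2.2\epsilon s^2 .$$
Moreover $\|y_{l-1}\|^2\le9(1-\alpha_0)^{-3}\lambda^2s^2$.

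Apply (4) and Lemma 3.3(ii) with $X_0=\hat A_l^-$, $T=\kappa_l^2$ and the same $Y$ as above. Since $S_{X_0}(\ell_0)\preceq I/\ell_0$,
$$y_{l-1}^T(AA^T+\lambda^2)^{-1}y_{l-1}\le\frac{(1+o(1))\|y_{l-1}\|^2}{\lambda^2(1+0.98\epsilon)} .$$
The vector $g_l$ is independent of $A$ and $y_{l-1}$. Its quadratic term in $\min\Psi$ is $(1+o(1))\eta_l^2\tau_l$, and the cross term has standard deviation $O(s^2/\sqrt{n\theta_l})$. For small $\alpha_0$ we obtain
$$\min\Psi\le(9-6\epsilon)s^2,$$
with failure probabilities that sum to $o(1)$.

If the minimizer has norm at most $s$, its residual is at most $(3-\epsilon)\lambda s$. Otherwise let $a_0$ be the minimizer obtained when $y_{l-1}$ is replaced by $0$. Then $\|a_0\|^2\le3\epsilon s^2$ and $\Psi(a_0)\le9.1s^2$. By convexity, the point of norm $s$ between $a_0$ and the minimizer has squared residual at most $8.1\lambda^2s^2$.

In both cases there is an $a$ with $\|a\|\le s$ and $\|v+Aa\|\le(3-\epsilon)\lambda s$. This also holds for $l=1$, because $\eta_1^2\tau_1\le s_2^2/8$. Now add a multiple of the vector $e$ of Lemma 3.4, of length at most $s$, to make the norm exactly $s$. The residual stays below $(3-\epsilon/2)\lambda s$.

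*The steps $l\ge l_4$.* Condition on all the $\Gamma_i$ and on the record at time $l-1$, and assume the event of Lemma 3.4. The vector $g_l$ is still standard.

Put $\lambda_*=\lambda_{l_4}\log L$. Let $P$ be the spectral projection of $AA^T$ for $[0,\lambda_*^2]$, and let $A^+$ be the pseudoinverse. By Lemma 3.4 and the definitions,
$$\operatorname{rank}P=O((\log L)^8),\quad \|A^+(I-P)\|_F^2\le\frac{C}{s_{l_4}^2\log L},\quad \eta_l\asymp s\,s_{l_4},\quad \rho_{l-1}=o(\lambda_*s).$$
Hence $a_1=-A^+(I-P)v$ has norm at most $s$ with probability at least $\frac12$. Complete it to $a=a_1+te$ of norm $s$, with $|t|\le s$. This choice is independent of $Pg_l$, and
$$v+Aa=Py_{l-1}+tAe+\eta_lPg_l$$
if $e$ is taken to be a right singular vector.

So the residual is at most $\rho_l/2$ when $Pg_l$ lies in a certain ball. Its radius is at least $cL^{-5K}$, and its center has squared norm $O(\lambda_*^2/s_{l_4}^2)=O((\log L)^9)$. This has probability at least $\exp(-C(\log L)^9)$. There are $O(\log\log L)$ such steps, which proves the proposition. ∎

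For the Newton steps we need norms adapted to the Jacobian. From now on $\Gamma_l,g_l,v_l,y_l$ denote their first $\nu$ rows. Put
$$r_l=\max(ns_l^2,L^7),\qquad \|y\|_{l,\pm}=\|N_l^{\pm1/2}y\| ,$$
where $N_l=r_l+\sqrt n(B_lB_l^T)^{1/2}$ on the space of values and $N_l=r_l+\sqrt n(B_l^TB_l)^{1/2}$ on the space of unknowns. We omit the index $l$ when $l=k$. The singular value decomposition gives
$$\sqrt n\|B_la\|_{l,-}\le\|a\|_{l,+}\le\sqrt{2r_l}\,\|a\|+\sqrt n\|B_la\|_{l,-},\tag{5}$$
and the same inequalities for $B_l^T$.

We also need the expansion of a functional in the observations. Orthonormalizing the observation $H$ adds standard Gaussian vectors $\tilde g_1,\dots,\tilde g_{l_2}$, independent of all $\Gamma_i$. Let $\varphi$ be a functional on polynomials, determined by the record, of norm $|\varphi|$. Then
$$\varphi(F)=\sum_j\beta_jg_j+\sum_j\tilde\beta_j\tilde g_j+\sum_j\Gamma_j\gamma_j+\text{remainder}.\tag{6}$$
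By Bessel's inequality, $|\beta_j|,|\tilde\beta_j|,\|\gamma_j\|\le|\varphi|$. Given the record, the remainder has independent centered Gaussian entries of variance at most $|\varphi|^2$. Computing covariances shows that
$$\gamma_j=\varphi\bigl(x\mapsto\psi_j(x)P_jx\bigr),\qquad \psi_j(x)=\frac{\xi'(\langle x,x_{j-1}\rangle)-\xi'(\langle x,x_{j-2}\rangle)}{\kappa_j},$$
with $\psi_1=1$. The $\psi_j$ and their first two derivatives are uniformly bounded on bounded sets. If $\varphi$ depends only on the restriction to $W_l$, then $\gamma_j\in\operatorname{span}(w_{j+1},\dots,w_l)$.

LEMMA 3.5. *Outside a negligible event, a complete trial satisfies the following for all $l\le k$:*

(i) *$\operatorname{tr}N_l^{-1}$, $\|g_j\|_{l,-}$ and $\|\tilde g_j\|_{l,-}$ are at most $\Lambda$, and $\|\Gamma_ja\|_{l,-}\le\Lambda r_l^{-1/2}\|a\|_{l,+}$ for all $a$ and $j\le l$.*

(ii) *$\|w_j\|_{l,-}\le\Lambda r_j^{-1/2}$ for $j\le l$.*

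(iii) *If $l\ge l_3$, then for all $a\in\mathbb R^\nu$ and $u\in W_{l_2}$,*
$$\|a\|_{l,+}+\sum_{j\le l_2}\sqrt{r_j}\,|\langle u,w_j\rangle|\le\Lambda\bigl(\|a\|+\sqrt n\|B_la+Hu\|_{l,-}\bigr).$$

(iv) *$\|w_{l+1}\|_{l,+}\le\Lambda\sqrt{r_l}$.*

(v) *$\|\Gamma_jw_i\|_{l,-}\le\Lambda$ for $j<i\le l$.*

*Proof.* We use Lemma 3.3 with $Y=L$, and may assume $\|B_l\|\le C\sqrt n$. Then
$$N_l^{-1}\asymp n^{-1/2}\sum_\lambda S_{B_l}(\lambda),\tag{7}$$
where the sum is over $O(L)$ dyadic values in $[r_l/\sqrt n,C\sqrt n]$. On this range $m_{B_l}\asymp\sqrt n$. This gives the bounds on the trace and on the Gaussian vectors. Next, $\Gamma_j-(\kappa_j/V_l)B_l$ is Gaussian and independent of $B_l$. The second Gaussian fact and (5) complete (i).

If $y$ is determined by the record at time $l$, then outside a negligible event
$$\|y\|_{l',-}\le\Lambda\|y\|_{l,-}\qquad(l'>l).\tag{8}$$
Indeed, for each term of (7) at time $l'$, Lemma 3.3(ii) gives $y^TS_{B_{l'}}(\lambda)y\le2y^TS_{B_l}(\lambda')y$. Here $\lambda'=\lambda+\mu\cdot(V_{l'}-V_l)\ge cr_l/\sqrt n$, so $S_{B_l}(\lambda')\preceq C\sqrt nN_l^{-1}$. The same argument applies to the transposes. This proves (8) and (ii).

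Define $u_l\in W_{l_2}$ by $v_l+s_{l+1}B_lw_{l+1}=y_l+Hu_l$, so that $u_l=0$ for $l<l_3$. Then
$$s_{l+1}B_lw_{l+1}-H(u_l-u_{l-1})=y_l-y_{l-1}-\eta_lg_l .\tag{9}$$
In a complete trial the right side has $\|\cdot\|_{l,-}$ norm at most $\Lambda s_{l+1}\sqrt{r_l/n}$. For $l<l_3$, (5) therefore gives (iv). By (i) and (8), we obtain (v) for $i\le l_3$.

For $2\le j\le l_2$ write
$$Hw_j=B_{j-1}w_j+(DF(x_{l_3})-DF(x_{j-2}))w_j .$$
The first term is controlled by (iv), (5) and (8). The second is given by a functional of norm at most $\Lambda s_j$ that depends only on $F|_{W_{l_3}}$, so (6) applies. For $j=1$ use (6) directly. Thus
$$\|Hw_j\|_{l,-}\le\Lambda s_j\qquad(l\ge l_3).\tag{10}$$

For $l\ge l_3$, the matrix $B_l$ has at least $2k$ singular values below $C_1\lambda$, where $\lambda=r_l/\sqrt n$ and $C_1$ is a large constant. Otherwise $m_{B_l}(\lambda)\le2k/\lambda+2m_{B_l}(C_1\lambda)/C_1$, contrary to $m_{B_l}\asymp\sqrt n$. Let $P$ project onto the $2k$ lowest left singular vectors.

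Conditioning on the later $\Gamma_i$ does not affect Lemma 3.2(i). Hence each column $PHw_j/s_j$ is at distance at least $\Lambda^{-1}$ from the span of the others, outside probability $e^{-ck}$. Consequently
$$\sum_js_j|\langle u,w_j\rangle|\le\Lambda\|PHu\|\le\Lambda\bigl(\|B_la+Hu\|_{l,-}+\|a\|/\sqrt n\bigr).$$
With (10) and (5), this proves (iii).

Applying (iii) to (9) gives (iv) for $l\ge l_3$, and the rest of (v) follows as before. Summing the same estimates over $l$ also gives
$$\|u_k\|\le\Lambda L^{-7K}/\sqrt n .\tag{11}$$
∎

The following estimate shows that the constraints $a\perp W_k$ do not move the small left singular vectors far from those of $B_k$.

LEMMA 3.6. *Outside a negligible event, a complete trial has this property: whenever $B_k^Tp-e\in W_k$,*
$$\|p\|_+\le\Lambda(\|p\|+\sqrt n\|e\|_-).$$

*Proof.* Let $r_*$ be a large power of $L$, and put
$$\lambda=r_*/\sqrt n,\qquad \ell_l=\lambda+\mu(V_k,\lambda)(V_k-V_l),\qquad R_l=(B_l^TB_l+\ell_l^2)^{-1}.$$
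Consider the inner products $Q_l(a,b)=\ell_la^TR_lb$. We show that $w_1,\dots,w_k$ are uniformly linearly independent for $Q_k$. Until $r_*$ is fixed, $\Lambda$ does not depend on it.

Apply Lemma 3.3(ii) to a $Q_l$-orthonormal basis of $W_{l+1}$ and its pairwise sums. It follows that $Q_k$ and $Q_l$ agree on $W_{l+1}$ up to a factor $1\pm\Lambda/\sqrt{r_*}$. For $w=w_{l+1}$ and $a\in W_l$,
$$\ell_lQ_l(w,a)=-(B_lw)^TB_lR_la,\qquad \ell_lQ_l(w,w)=1-\phi_l,\tag{12}$$
where $\phi_l=\|(B_lB_l^T+\ell_l^2)^{-1/2}B_lw\|^2$.

First let $l<l_3$. We have $\mu(V_k,\lambda)=(1+o(1))\sqrt{n/V_k}$ and
$$\frac{V_k-V_l}{\sqrt{V_kV_l}}\ge\log\frac{V_k}{V_l}\ge\frac12\sum_{l\le i<l_4}\theta_i\ge\frac{\theta_l}{8\alpha_l}.$$
Hence $\lambda_l/\ell_l\le9\alpha_l/\epsilon$. By (9) and $\eta_l^2\tau_l\le s_{l+1}^2/8$,
$$\sqrt{\phi_l}\le7\lambda_l/\ell_l+\eta_l\sqrt{2\tau_l}/s_{l+1},$$
so $\phi_l\le\frac12$. Similarly $\ell_1Q_1(w_1,w_1)\ge\frac12$, because $\|B_1w_1\|^2\le2n$.

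Let $P$ project onto $B_lR_lW_l$. This space has dimension at most $k$ and is independent of $g_l$. Also $\|B_lR_la\|^2\le Q_l(a,a)/\ell_l$ and $\ell_l\ge cs_l\sqrt{r_*}$. By (9) and (12), the cosine of the $Q_l$-angle between $w_{l+1}$ and $W_l$ is at most
$$\sqrt2\,\|PB_lw_{l+1}\|/\ell_l\le90\alpha_l/\epsilon+\Lambda/\sqrt{r_*}.$$
The same bound holds for $Q_k$. Now $\sum\alpha_l^2$ is at most an absolute constant times $\alpha_0$. For small $\alpha_0$ and large $r_*$, the squared cosines therefore sum to at most $\frac12$.

The $Q_k$-Gram matrix of $w_1,\dots,w_{l_3}$, normalized to have unit diagonal, thus has determinant at least $\frac12$. By the arithmetic-geometric mean inequality, its least eigenvalue exceeds $\frac16$.

Next let $l_3\le l<k$. Lemma 3.5(iv) gives $\|B_lw_{l+1}\|_{l,-}\le\Lambda/\sqrt n$, and so $\phi_l\le\Lambda/r_*$. For $j\le l$, the singular value decomposition gives
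$$\|B_lR_lw_j\|_{l,+}^2\le2n\min\bigl(\|w_j\|_{l,-}^2,\,1/r_*\bigr)\le\Lambda n/(r_j+r_*).$$
The diagonal estimates above give $Q_k(w_j,w_j)\ge\sqrt n/(\Lambda(r_j+r_*))$. By (12), the remaining off-diagonal entries of the normalized Gram matrix are at most $\Lambda/\sqrt{r_*}$.

Fix the exponent of $r_*$, independently of $K$, so that the whole normalized Gram matrix has least eigenvalue at least $\frac1{12}$. If $B_k^Tp-e=\sum c_jw_j$, then
$$\sum_j\frac{c_j^2}{r_j}\le\frac\Lambda n\|R_k^{1/2}(B_k^Tp-e)\|^2\le\frac\Lambda n\bigl(\|p\|+\sqrt n\|e\|_-\bigr)^2 .$$
Lemma 3.5(ii) now bounds $\|B_k^Tp\|_-$, and (5) finishes the proof. ∎

On the unknowns we use the norm
$$\|a\|_*^2=\|P_ka\|_+^2+\|(I-P_k)a\|^2 .$$
It dominates the Euclidean norm. The squared semiaxes of its unit ball sum to at most $k+\operatorname{tr}N_k^{-1}\le\Lambda$.

PROPOSITION 3.2. *Exclude a negligible event and an event whose probability, given the record at time $k$, is $O(1/L)$. Then a complete trial satisfies, for all $a,b,y$:*

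(i) $\|D^2F(x_k)(a,b)\|_-\le\Lambda\|a\|_*\|b\|_*$;

(ii) $\|J^{-1}y\|_*\le\Lambda s_k^{-1}\|y\|_-$;

(iii) $\|J^{-1}F(x_k)\|_*\le\Lambda L^{-K}s_k$.

*Proof.* Apply (6) to the second derivative. Each $\gamma_j$ is a combination of $P_ja$, $P_jb$ and $P_jx_k$, with coefficients $O(\|b\|)$, $O(\|a\|)$ and $O(\|a\|\|b\|)$. Since $P_ja=P_ka+\sum_{j<i\le k}\langle a,w_i\rangle w_i$, Lemma 3.5(i) and (v) bound the observed terms. In the norms $\|\cdot\|_*$ and $\|\cdot\|_-$, the remainder has mean squared Hilbert–Schmidt norm at most $\Lambda$. This proves (i).

As in Lemma 3.1, $J=B_k+\kappa\Gamma$ on $W_k^\perp$, where $\kappa\asymp s_k$ and $\Gamma$ is standard and independent of the record. The second Gaussian fact, (6) and the argument for (10) give
$$\|N_k^{-1/2}\kappa\Gamma N_k^{-1/2}\|\le\Lambda s_k,\quad \|Jw_j\|_-\le\Lambda\sqrt{\frac{r_j}n},\quad \|(J-H)u\|_-\le\frac{\Lambda\|u\|}{\sqrt n}\tag{13}$$
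for $j\le k$ and $u\in W_{l_2}$.

For $a\in\mathbb R^\nu$, let $[a]$ be the vector consisting of $P_ka$ and the numbers $\sqrt{r_j}\langle a,w_j\rangle$ for $l_2<j\le k$. Apply Lemma 3.5(iii) to $P_ka$ and the component of $a$ in $W_{l_2}$, and use (13). For large $K$, the terms containing $\kappa\Gamma$ and $J-H$ are absorbed into the left side, because $\sqrt ns_k\le L^{1-K}$ and $r_j\ge cL^{14K}$ for $j\le l_2$. Hence
$$\|a\|_*\le\Lambda\bigl(\|[a]\|+\sqrt n\|Ja\|_-\bigr).\tag{14}$$

Let the columns of $U$ be an orthonormal basis of $(JW_{l_2})^\perp$. Then $U^TJa=X[a]$ for a square matrix $X$. Thus $[J^{-1}y]=Ty$, where $T=X^{-1}U^T$. By Lemma 3.2(ii), $X$ is conditionally the sum of two independent matrices, one of which has independent Gaussian entries of standard deviation $\sigma=s_k/\Lambda$.

For such a matrix and a fixed $y$,
$$\Pr(\|X^{-1}y\|>t\|y\|/\sigma)\le1/t$$
by [10, Lemma 3.2]. Take $y=U^TN_k^{-1/2}g$, with $g$ an independent standard Gaussian vector, and $t=L$. Any fixed matrix $X'$ satisfies $\|X'\|\le L\|X'g\|$ outside probability $1/L$. Therefore, outside conditional probability $O(1/L)$,
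$$\|TN_k^{-1/2}\|\le\Lambda/s_k .$$

Let $p=T^Te'$ with $\|e'\|=1$. Then $\|p\|_-\le\Lambda/s_k$ and $\|P_kJ^Tp\|\le1$. Apply Lemma 3.6 with $e=P_kJ^Tp-\kappa\Gamma^Tp$, absorbing the last term by (13). This yields
$$\|p\|_+\le\Lambda(\|p\|+\sqrt n).$$
Since $\|p\|^2\le\|p\|_+\|p\|_-$, we get $\|p\|_+\le\Lambda/s_k$. By duality, $\|Ty\|\le\Lambda s_k^{-1}\|y\|_-$. With (14), this proves (ii).

Finally, put $a=s_{k+1}w_{k+1}$. The definition of $u_k$ gives
$$F(x_k)=-J(a-u_k)+y_k+\kappa\Gamma a-(J-H)u_k .$$
By (ii), (13) and Lemma 3.5(iv),
$$\|J^{-1}F(x_k)\|_*\le\Lambda\Bigl(s_{k+1}+\frac{\|u_k\|}{\sqrt ns_k}\Bigr).$$
Now (2) and (11) give (iii). ∎

THEOREM 3.1. *Under assumptions* (i) *and* (ii) *of Section 2, the following holds with probability tending to one as $n\to\infty$, uniformly in $d$. The algorithm returns an approximate real zero of $f$, using at most $\exp((\log\log n)^{11})$ evaluations of $f$ and $Df$ and at most $N\exp((\log\log n)^{11})$ operations.*

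*Proof.* Outside a negligible event,
$$\|D^j\mathcal F\|\le\Lambda\sqrt n\qquad(0\le j\le3)\tag{15}$$
on any fixed bounded ball, simultaneously in all charts. Indeed, the norm is the supremum of a Gaussian process of bounded variance. The process has $O(n)$ bounded parameters, and its canonical distance is $d^{O(1)}$-Lipschitz in them. Dudley's inequality and Gaussian concentration [15] give (15). The operation count follows from (15) and Remark 1.

*Reduction to the model trial.* Condition on the previous trials, and let $\pi$ project onto $Z^\perp$. Every polynomial of the form $p\circ\pi$ vanishes to order $d\ge2$ on $Z$, so the earlier evaluations annihilate it. Hence $G$ has the Gaussian law of the model trial. It is independent of the past, of the basis, and of $f-f\circ\pi$.

The least singular value of $\partial_z\mathcal F(x_{l_1},0)$ is at least $c\sqrt n$ outside a negligible event. For $d\ge3$, the terms of $f$ of degree one in $Z$ are also unobserved, so this matrix has independent Gaussian entries of variance at least 1.

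For $d=2$, let $T_z$ be the matrix of $x\mapsto D^2f(z,x)$. A net argument gives $\|T_z\|\le C\sqrt n$ and $\|T_z\|_F\ge cn$ for all unit $z\in\mathbb R^{n+1}$. The point corresponding to $x_{l_1}$ has norm at least 1. Its direction is uniform in $Z^\perp$ and independent of $f-f\circ\pi$. Concentration on that sphere and a net in $Z$ give the claim, since $m=o(n)$.

Now run a model trial on an independent $G^0=(F,F')$. Choose $O$ uniformly among the orthogonal matrices that send the last $m$ coordinate directions onto the range of $\partial_z\mathcal F(x_{l_1},0)$. Rotating the equations changes neither $x_{l_1}$ nor the law of $G^0$. Thus $OG^0$ has the conditional law of $G$, and we may take $G=OG^0$.

The actual trial then has the same iterates as the model trial. By Proposition 3.1, some trial is complete with probability at least $1-e^{-\sqrt M}$.

*Restoring the variables in $Z$.* Write
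$$O^T\mathcal F(x,z)=\bigl(F(x)+E(x,z),\;F'(x)+E'(x,z)\bigr).$$
Here $E$ and $E'$ vanish at $z=0$, and $\partial_zE(x_{l_1},0)=0$. Given $G^0$ and its record, the law of $E$ is invariant under rotations of its $\nu$ components. Also $\|x_k-x_{l_1-1}\|\le n^{-1/2+o(1)}$.

Outside probability $n^{-0.01}$, a complete trial satisfies the following at $(x_k,0)$:
$$\begin{gathered}
\|(\partial_zE')^{-1}\|\le Cn^{-1/2},\qquad \|\partial_zE\,z\|_-\le n^{-0.4}\|z\|,\\
\|D^2E((a,z),(b,z'))\|_-\le n^{0.1}\bigl(\|z\|\|b\|_*+\|a\|_*\|z'\|+\|z\|\|z'\|\bigr),\\
\|DF'a\|\le n^{0.1}\|a\|_*,\qquad \|F'\|\le n^{-0.3}.
\end{gathered}\tag{16}$$

The first bound follows from the singular value bound and (15). For the next two, a uniformly rotated vector $y$ satisfies $\mathbb E\|y\|_-^2\le\Lambda\|y\|^2/n$. By (15), the two mean squared Hilbert–Schmidt norms are at most $n^{-1+o(1)}$ and $n^{o(1)}$. Markov's inequality applies.

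For the fourth bound, (15) allows us to replace $DF'(x_k)$ by $DF'(x_{l_1-1})$. On $W_{l_1}$, rotation invariance of the first $l_1$ steps gives this matrix mean squared Frobenius norm at most $n^{o(1)}$. On $W_{l_1}^\perp$ it agrees with a Gaussian matrix $B'$ that is independent of all $B_l$, so $\|B'N_l^{-1/2}\|\le n^{o(1)}$ for all $l$. Apply this to $P_ka$ and, using Lemma 3.5(iv), to each $w_{l+1}$ with $l\ge l_1$. The last bound follows from $\|G(x_{l_1})\|\le n^{-1/2+o(1)}$ and Taylor's formula at $x_k$.

*The Newton steps.* Give $(a,z)$ the norm $\|a\|_*+n^{0.2}\|z\|$. Suppose $O^TD\mathcal F(x_k,0)(a,z)=(y,y')$. By (16) and Proposition 3.2(ii),
$$\|z\|\le Cn^{-1/2}(\|y'\|+n^{0.1}\|a\|_*),\qquad \|a\|_*\le\|J^{-1}y\|_*+n^{0.1+o(1)}\|z\| .$$
Hence the Jacobian is invertible, and
$$\|a\|_*+n^{0.2}\|z\|\le2\|J^{-1}y\|_*+Cn^{-0.3}\|y'\| .\tag{17}$$
By Proposition 3.2(iii), the first Newton step has norm at most $\beta=\Lambda L^{-K}s_k$.

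On the ball of radius $2\beta$, (15) shows that the second derivative varies by at most $\Lambda\sqrt n\beta\le\Lambda$. By Proposition 3.2 and (15)–(17), the map $D\mathcal F(x_k,0)^{-1}D\mathcal F$ has Lipschitz constant at most $\omega=\Lambda/s_k$ there. The exponent of $\Lambda$ is independent of $K$, so we can fix $K$ with
$$\beta\omega\le\Lambda L^{-K}\le\tfrac14 .$$

By the Kantorovich theorem [9], the Newton iterates converge to a real zero $\zeta$, with error at most $4\beta\,2^{-2^j}$ after $j$ steps. Moreover $\|D\mathcal F(\zeta)^{-1}\|\le n$. After $\lceil L\rceil$ steps the error is below $n^{-3}$, so by (15) the output is an approximate zero.

The first complete trial fails through the conditional exception in Proposition 3.2 with probability $O(1/L)$. All other exceptions, summed over the trials, have probability $O(Mn^{-0.01})=o(1)$. ∎

For the same degrees, the algorithm of [8] requires a surplus of order $\sqrt{n\log n}$ unknowns. Theorem 3.1 requires none, and its cost exceeds the input size by a factor $n^{o(1)}$. For quadratic systems the cost is $n^{3+o(1)}$.

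## 4. CONCLUSIONS

With high probability, a square real Gaussian system of a common degree $2\le d\le(n+1)^2$ can be solved in almost linear time. Together with the large-degree algorithm of [8], this gives a polynomial-time algorithm, succeeding with high probability, for every common degree.

The result is asymptotic, is stated in the real-number model, and has constants far too large for practical use. It is a high-probability bound, and says nothing about the expected time needed to find a zero or to certify that none exists. The proof also uses rotations of the equations, so unequal degrees up to $(n+1)^2$ remain open.

## REFERENCES

1. E. L. Allgower and K. Georg, *Numerical Continuation Methods*, Springer, Berlin, 1990.
2. C. Beltrán and L. M. Pardo, Smale's 17th problem: Average polynomial time to compute affine and projective solutions, *J. Amer. Math. Soc.* 22:363–385 (2009).
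3. E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.* 325:333–366 (2014).
4. P. Bürgisser and F. Cucker, *Condition: The Geometry of Numerical Algorithms*, Springer, Berlin, 2013.
5. J. Ding, A continuation algorithm for a class of linear complementarity problems using an extrapolation technique, *Linear Algebra Appl.* 186:199–214 (1993).
6. P. Lairez, A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time, *Found. Comput. Math.* 17:1265–1292 (2017).
7. P. Lairez, Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems, *J. Amer. Math. Soc.* 33:487–526 (2020).
8. A. Montanari and E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735, 2024.
9. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic, New York, 1970.
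10. A. Sankar, D. A. Spielman, and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28:446–476 (2006).
11. S. Smale, Mathematical problems for the next century, *Math. Intelligencer* 20(2):7–15 (1998).
12. P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, *Electron. Commun. Probab.* 24 (2019).
13. E. Subag, Following the ground states of full-RSB spherical spin glasses, *Comm. Pure Appl. Math.* 74:1021–1044 (2021).
14. E. Subag, Geometry of spherical spin glasses, arXiv:2601.15966, 2026.
15. R. Vershynin, *High-Dimensional Probability*, Cambridge U.P., Cambridge, 2018.
16. Y. Ye, A new complexity result on minimization of a quadratic function with a sphere constraint, in *Recent Advances in Global Optimization* (C. Floudas and P. Pardalos, Eds.), Princeton U.P., Princeton, 1992.
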